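# Speed Limits for Open-Loop Control with Quantum Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $D$-level system, initially maximally mixed, is monitored in $J_z$ with strength $\gamma$ and unit efficiency. We optimize the asymptotic speed-up over all unitary controls that do not depend on the measurement record. For the mean log-infidelity, and for the mean square root of the impurity, the optimum is exactly $D(D+1)/6$. For the mean impurity it is strictly larger than $D(D+1)/6$ and at most $D(D+1)/3$, whereas fast random unitaries give $2D/3$. For a qubit their value $4/3$ cannot be improved. A purification speed-up of order $D^2$ is possible if and only if the control Hamiltonian $H$ may have norm of order $\gamma D^2$. Under the two constraints $\|H\|\le\gamma\mu$ and $\|[H,J_z]\|\le\gamma\mu^{3/2}$, with $\mu\ge1$, the optimal purification speed-up is $\Theta(\min\{D^2,\mu\})$.

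---

Feedback can accelerate both the purification of a monitored system [1–3] and the identification of its initial state [4]. Combes, Wiseman and Scott [5] showed that controls fixed in advance can do the same, provided the record is filtered. For a measurement of $J_z$, in the limit of frequent pulses, they found two speed-ups. Random unitaries accelerate the decay of the mean impurity by $2D/3$. Random permutations accelerate that of the log-infidelity by a factor between $D^2(D+1)/[12(D-1)]$ and $D(D+1)/6$. They did not optimize over open-loop strategies, and they left open the effect of bounding the control Hamiltonian.

Later work treated three simultaneous measurements on a qubit [6] and random permutations on a register [7]. Tilloy [8] computed the exact speed-up of the latter scheme and observed that the order of the measurements is irrelevant. Feedback is known to give a purification speed-up of order $D^2$ [3]. Recently Liu, Wang, Li and Ma [9] used the determinant of the state to bound all causal controls. In our units their bounds are $D(D+1)/3$ for the mean impurity and $(D^2-1)/3$ for the mean of its square root.

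In this paper we prove speed limits specific to open-loop control, and give protocols that reach them exactly or up to constant factors. The rate we find for permutations is the $J_z$ counterpart of Tilloy's result. The new results are the limits for arbitrary open-loop unitaries, a protocol that beats every permutation strategy for the mean impurity, and the dependence on the strength of the Hamiltonian.

The paper is organized as follows. We first set up the filter and the figures of merit. We then treat rapid purification (Theorem 1), rapid measurement (Theorem 2) and bounded Hamiltonians (Theorem 3). We end with the questions that remain open.

## *Quantum Filtering*

Let $D\ge2$ and $X=J_z$, with eigenvalues $x_i=i-(D+1)/2$ for $i=1,\dots,D$. Put

$$
\kappa=\frac{D(D+1)}6=\frac{2\,\mathrm{Tr}X^2}{D-1}=\binom D2^{-1}\sum_{i<j}(x_i-x_j)^2 .
\tag{1}
$$

A *protocol* is a deterministic, piecewise continuous path of unitaries $U(t)$, with jumps allowed. In the frame of the control the monitored observable is $X_t=U(t)^\dagger XU(t)$. With $m=\mathrm{Tr}[X_t\rho]$ and $Y=X_t-m$, the stochastic master equation of Ref. [5] reads

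$$
d\rho=2\gamma\left(Y\rho Y-\tfrac12\{Y^2,\rho\}\right)dt+\sqrt{2\gamma}\,\{Y,\rho\}\,dw .
\tag{2}
$$

Throughout, $\rho(0)=I/D$.

We use the standard linear form of this equation [10]. Let $y$ be a Wiener process under a reference law $Q$, and let

$$
dM=\left(\sqrt{2\gamma}\,X_t\,dy-\gamma X_t^2\,dt\right)M,\qquad M(0)=I .
\tag{3}
$$

The physical law of the record has density $Z=\mathrm{Tr}[MM^\dagger]/D$ with respect to $Q$. Moreover $\rho=MM^\dagger/(DZ)$ and $dw=dy-\sqrt{8\gamma}\,m\,dt$. We write $\mathrm E$ for the physical average and $\mathrm E_Q$ for the reference average. Since $X$ is traceless, Itô's formula gives the determinant law (see also Ref. [9])

$$
\det MM^\dagger=e^{-4\gamma t\,\mathrm{Tr}X^2}.
\tag{4}
$$

The impurity is $L=1-\mathrm{Tr}\rho^2$. The infidelity $\Delta$ is one minus the largest eigenvalue of $\rho$, so that $\Delta\le L\le2\Delta$. The speed-ups are

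$$
S_p=\liminf_{t\to\infty}\frac{-\ln \mathrm E[L^p]}{\gamma t}\quad(p=\tfrac12,1),\qquad
S_{\ln}=\liminf_{t\to\infty}\frac{-\mathrm E[\ln\Delta]}{4\gamma t}.
$$

Without control all three equal one; see Ref. [4] and Eq. (7) below. The figures of merit of Ref. [5] are $S_1$ for purification and $S_{\ln}$ for measurement. Because $L\le1$, Jensen's inequality gives $S_{1/2}\le S_1\le2S_{1/2}$.

Some of our protocols are chosen at random. Suppose that $\mathrm E[L(kT)^p]$, averaged also over this choice, is at most $C\theta^k$ for all integers $k\ge1$. Then almost every realization has

$$
S_p\ge\frac{-\ln\theta}{\gamma T}.
\tag{5}
$$

Indeed, by Markov's inequality and the Borel–Cantelli lemma, almost every realization obeys the bound $Ck^2\theta^k$ for large $k$. Intermediate times are covered because $L$ has drift $-8\gamma\,\mathrm{Tr}[Y\rho Y\rho]\le0$, so $L^p$ is a supermartingale.

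Exterior squares and the function $\sqrt L$ have been used before to prove that trajectories purify [11,12]. We use the antisymmetric subspace of two copies of the system, with basis labelled by pairs $\alpha=\{i,j\}$. For an operator $B$, write $B_1=B\otimes I$, $B_2=I\otimes B$ and $\hat B=B_1+B_2$. Let $K=(X_1-X_2)^2$, and define $K_t$ in the same way from $X_t$. The restriction $A$ of $M\otimes M$ to the antisymmetric subspace satisfies

$$
dA=\left(\sqrt{2\gamma}\,\hat X_t\,dy-\gamma K_t\,dt\right)A,\qquad
\mathrm E\sqrt L=\frac{\sqrt2}{D}\,\mathrm E_Q\|A\|_2 .
\tag{6}
$$

Here $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and the second identity follows from $L=2\|A\|_2^2/(DZ)^2$.

## *First application: Rapid Purification*

In a *permutation protocol* every $U(t)$ is a permutation matrix. Then $X_t$ is diagonal, with entries $x_i(t)$, and we set

$$
d_{ij}^2(t)=\int_0^t[x_i(t')-x_j(t')]^2\,dt' .
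$$

Call the protocol *balanced* if $d_{ij}^2(t)/t\to\kappa$ for all $i\ne j$. By Eq. (1), cycling through all permutations with any fixed pulse spacing is balanced. By the law of large numbers, so is almost every sequence of independent uniform permutations with fixed spacing, which is the strategy of Ref. [5].

**Theorem 1.**

(a) *Every protocol satisfies $\mathrm E\sqrt{L(t)}\ge\sqrt{L(0)}\,e^{-\gamma\kappa t}$ for all $t$. Hence $S_{1/2}\le\kappa$ and $S_1\le2\kappa$.*

(b) *Every permutation protocol has $S_{1/2}=S_1\le\kappa$, with equality if it is balanced.*

(c) *For every $D\ge2$, some protocol has $S_1>\kappa$.*

(d) *For $D=2$, every protocol has $S_1\le4/3$.*

Thus the optimal $S_{1/2}$ is $\kappa$. The optimal $S_1$ exceeds the value $2D/3$ by a factor greater than $(D+1)/4$. The consequence $S_1\le2\kappa$ of part (a) is already in Ref. [9]. Part (d) matches the fast-pulse limit of Ref. [5].

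*Proof of (a).* Since $K_t$ is deterministic, $\bar A=\mathrm E_QA$ solves the closed equation $d\bar A/dt=-\gamma K_t\bar A$. This is where the absence of feedback is used. With $N=\binom D2$, Eq. (1) gives $\mathrm{Tr}K_t=N\kappa$ at all times, so $\det\bar A=e^{-\gamma N\kappa t}$. Convexity of the norm and the arithmetic–geometric mean inequality give

$$
\mathrm E_Q\|A\|_2\ge\|\bar A\|_2\ge\sqrt N\,|\det\bar A|^{1/N}=\sqrt N\,e^{-\gamma\kappa t}.
$$

Now apply Eq. (6). ∎

This argument is a noncommutative form of Plotkin's average-distance bound [13].

*Proof of (b).* Here $M$ is diagonal, and $\lambda_i=M_{ii}^2$ is the likelihood ratio of a Wiener process with drift $\sqrt{8\gamma}\,x_i(t)$. Gaussian integration gives

$$
\mathrm E_Q\sqrt{\lambda_i\lambda_j}=e^{-\gamma d_{ij}^2},\qquad
\mathrm E_Q\min(\lambda_i,\lambda_j)=2\Phi\!\left(-\sqrt{2\gamma}\,d_{ij}\right),
$$

where $\Phi$ is the standard normal distribution function. Let $d=\min_{i<j}d_{ij}$. Using $ZL\ge Z\Delta\ge\min(\lambda_i,\lambda_j)/D$ and Eq. (6), we obtain

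$$
\frac2D\,\Phi\!\left(-\sqrt{2\gamma}\,d\right)\le \mathrm E L\le\mathrm E\sqrt L\le\frac{\sqrt2}D\sum_{i<j}e^{-\gamma d_{ij}^2}.
\tag{7}
$$

Hence $S_{1/2}=S_1=\liminf d^2/t$. The average of $d_{ij}^2$ over pairs is $\kappa t$, which proves the claim. ∎

*Proof of (c).* We interrupt a balanced protocol by rare random unitaries. Divide time into intervals of length $T$. In the $q$th interval take $U(t)=P(t)V_q$, where $P(t)$ spends equal time on each permutation and the $V_q$ are independent Haar unitaries. Up to a unitary on the left,

$$
M(kT)=M_kW_k\cdots M_1W_1 .
$$

The $W_q=V_qV_{q-1}^\dagger$, with $V_0=I$, are independent Haar unitaries. Under $Q$ the $M_q$ are independent copies of the diagonal matrix of part (b), with $d_{ij}^2=\kappa T$ for every pair.

Write an invertible matrix as $B=O\Lambda$, with $O$ unitary and $\Lambda$ upper triangular with positive diagonal. Define

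$$
\chi(B)=\Lambda_{11}^{1/2}\Lambda_{22}^{3/2}=\frac{\|Be_1\wedge Be_2\|^{3/2}}{\|Be_1\|}.
$$

Then $\chi(B'B)=\chi(B'O)\chi(B)$. As usual for invariant matrix products [14], Haar invariance implies that the mean of $\chi(M(kT))$ is $\theta^k$, where $\theta$ is the mean of $\chi(M_1W_1)$.

Let $s_1\ge s_2$ be the two largest singular values of $B$, with right singular vectors $v_1,v_2$. For a unitary $W$,

$$
|\langle v_1\wedge v_2,We_1\wedge We_2\rangle|^{3/2}
\le\frac{\chi(BW)}{s_1^{1/2}s_2^{3/2}}
\le|\langle v_1,We_1\rangle|^{-1}.
\tag{8}
$$

Both outer expressions have positive finite Haar averages that depend only on $D$.

We have $ZL\le2Z\Delta\le2s_2^2$, where $s_2$ now refers to $M(kT)$. The law of $M(kT)$ is invariant under right multiplication by unitaries. The left inequality in Eq. (8) therefore bounds the averaged impurity by $C_D\theta^k$. The right inequality gives

$$
\theta\le C_D'\sum_{i<j}\mathrm E_Q\!\left[\sqrt{\lambda_i\lambda_j}\;e^{-|\ln(\lambda_i/\lambda_j)|/4}\right].
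$$

Under the law with density $e^{\gamma\kappa T}\sqrt{\lambda_i\lambda_j}$, the variable $\ln(\lambda_i/\lambda_j)$ is Gaussian with variance $8\gamma\kappa T$. Its probability density is at most $(16\pi\gamma\kappa T)^{-1/2}$, so

$$
\theta\le C_D''\,(\gamma T)^{-1/2}e^{-\gamma\kappa T}.
$$

For large $T$ this is less than $e^{-\gamma\kappa T}$, and Eq. (5) applies. ∎

*Proof of (d).* For a qubit $L=2\det\rho$, so Eq. (4) gives

$$
\mathrm EL=\tfrac12e^{-2\gamma t}\,\mathrm E_QZ^{-1}.
$$

Take an independent uniformly random unit vector $\psi_0$. Let $\psi=M\psi_0/\|M\psi_0\|$ and $z=2\langle\psi|X_t|\psi\rangle$. Let $Q'$ be the law under which $dy=dw'-\sqrt{2\gamma}\,z\,dt$, with $w'$ a Wiener process.

In coordinates on the Bloch sphere about the current measurement axis, $\psi$ moves along meridians with Stratonovich increment $\sqrt{2\gamma}(1-z^2)\circ dy$. Its generator under $Q'$ is thus $\gamma\,\partial_z(1-z^2)^2\partial_z$. This preserves the uniform measure for every choice of axis, so $\mathrm E_{Q'}z^2=1/3$ at all times.

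It follows that the relative entropy of $Q'$ with respect to $Q$ is $\gamma t/3$. Also,

$$
d\ln\|M\psi_0\|^2=\sqrt{2\gamma}\,z\,dy-\gamma z^2dt
$$

has mean $-\gamma\,dt$ under $Q'$. For $0<a<1$, Jensen's inequality gives the first bound in

$$
e^{(a-1/3)\gamma t}\le\mathrm E_Q\|M\psi_0\|^{-2a}\le\frac{(\mathrm E_QZ^{-1})^a}{1-a}.
$$

The second bound holds because $\|M\psi_0\|^2\ge Z|\langle v_1,\psi_0\rangle|^2$, and this squared overlap is uniform on $[0,1]$ given $M$. Hence $S_1\le1+1/(3a)$. Let $a\to1$. ∎

## *Second application: Rapid Measurement*

Readout of the initial eigenstate uses permutations. Our bound allows arbitrary unitaries, so it also applies to state preparation judged by the log-infidelity.

**Theorem 2.** *Every protocol satisfies, for all $t$,*

$$
\mathrm E\ln\Delta(t)\ge-4\gamma\kappa t-\frac{D\ln D}{D-1}.
$$

*Every balanced permutation protocol has $S_{\ln}=\kappa$. The optimal $S_{\ln}$ is therefore $D(D+1)/6$.*

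*Proof.* Averaging Eq. (2) gives a unital master equation, because $X_t$ does not depend on the record. Hence $\mathrm E\rho(t)=I/D$, and

$$
\mathrm Em^2\le\mathrm E\,\mathrm{Tr}[X_t^2\rho]=\mathrm{Tr}X^2/D .
$$

From $dZ=\sqrt{8\gamma}\,mZ\,dy$ we obtain

$$
\mathrm E\ln Z=4\gamma\int_0^t\mathrm Em^2\,dt'\le4\gamma t\,\mathrm{Tr}X^2/D .
$$

All eigenvalues of $\rho$ but the largest are at most $\Delta$, so $\det\rho\le\Delta^{D-1}$. By Eq. (4),

$$
(D-1)\,\mathrm E\ln\Delta\ge-4\gamma t\,\mathrm{Tr}X^2-D\,\mathrm E\ln(DZ)\ge-8\gamma t\,\mathrm{Tr}X^2-D\ln D .
$$

With Eq. (1), this is the stated bound.

For a permutation protocol, the physical law is the uniform mixture of the laws with densities $\lambda_i$. Under the $i$th law, $\ln(\lambda_j/\lambda_i)$ is Gaussian with mean $-4\gamma d_{ij}^2$ and variance $8\gamma d_{ij}^2$. Since $\Delta\le\sum_{j\ne i}\lambda_j/\lambda_i$, a balanced protocol has $\mathrm E\ln\Delta\le-4\gamma\kappa t+o(t)$. ∎

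So the upper end of the interval in Ref. [5] is the exact speed-up of random permutations, at any fixed pulse spacing. No other open-loop unitary control exceeds it.

## *Bounded control Hamiltonians*

Now let $U(t)$ be generated by a piecewise continuous Hamiltonian $H(t)$. We work in the laboratory frame, where $X$ is fixed and Eqs. (2) and (3) acquire the usual Hamiltonian terms. For $\mu\ge1$, let $\mathcal C(\mu)$ be the class of protocols with

$$
\|H(t)\|\le\gamma\mu,\qquad\|[H(t),X]\|\le\gamma\mu^{3/2}\qquad\text{for all }t,
$$

in operator norm. The second condition limits the speed at which the control can move the eigenvalue of $X$.

**Theorem 3.** *Let $D\ge2$ and $\mu\ge1$. There is an absolute constant $c>0$ such that the following hold for $p=\frac12$ and $p=1$.*

(a) *The optimal speed-up in $\mathcal C(\mu)$ satisfies*

$$
c\min\{D^2,\mu\}\le\sup_{\mathcal C(\mu)}S_p\le\min\{2\kappa,\,46\mu\}.
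$$

(b) *If only $\|H(t)\|\le\gamma\mu$ is imposed, then*

$$
c\min\{D^2,\mu\}\le\sup S_p\le46(\mu D)^{2/3}.
$$

*In particular, a speed-up of order $D^2$ is possible if and only if $\mu$ is at least of order $D^2$.*

(c) *If $\mu\ge D^2$, some protocol in $\mathcal C(\mu)$ has $S_p\ge\kappa\,[1-95(D^2/\mu)^{1/4}]$.*

The idea of the upper bound is that nearby levels are hard to distinguish, while measurement noise prevents a weak Hamiltonian from reliably separating them. To make this precise we replace the determinant in Theorem 1 by a weighted logarithm, a matrix analogue of the functional Nash used for lower bounds on heat kernels [15].

Let $\sigma$ be the restriction of $\rho\otimes\rho$ to the antisymmetric subspace, and let $\Sigma=\mathrm E\sigma$. Then $\Sigma$ is positive definite and $\mathrm{Tr}\Sigma=\mathrm EL/2$. Itô's formula applied to Eq. (2) gives

$$
\dot\Sigma=-i[\hat H,\Sigma]-\gamma\{K,\Sigma\}+2\gamma\,\mathrm E[\hat Y\sigma\hat Y],\qquad\hat Y=\hat X-2m .
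\tag{9}
$$

On the basis vector $\alpha=\{i,j\}$, the operator $\hat X$ has eigenvalue $\hat x_\alpha=x_i+x_j$. The operator $K$ has eigenvalue $n_\alpha^2$, where $n_\alpha=|i-j|$. An off-diagonal entry $\hat H_{\alpha\beta}$ can be nonzero only if $\alpha$ and $\beta$ differ in exactly one index. In that case

$$
\delta_{\alpha\beta}:=|\hat x_\alpha-\hat x_\beta|\ge\max\{1,|n_\alpha-n_\beta|\}.
\tag{10}
$$

**Lemma.** *Let $\omega$ be a fixed diagonal density matrix on the antisymmetric subspace, whose entries $\omega_\alpha>0$ are a nonincreasing function of $n_\alpha$. Define the Hermitian matrix $F$ by*

$$
F_{\alpha\beta}=\hat H_{\alpha\beta}\,\frac{\omega_\alpha-\omega_\beta}{\hat x_\alpha-\hat x_\beta}
$$

*when $\alpha,\beta$ differ in exactly one index, and $F_{\alpha\beta}=0$ otherwise. Then*

$$
\frac d{dt}\mathrm{Tr}[\omega\ln\Sigma]\ge-2\gamma\,\mathrm{Tr}[\omega K]-\frac1{2\gamma}\mathrm{Tr}[F\omega^{-1}F].
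\tag{11}
$$

*Proof.* Put $R=(\Sigma+u)^{-1}$. All integrals below run over $0<u<\infty$. We use the identities

$$
\frac d{dt}\ln\Sigma=\int R\dot\Sigma R\,du,\qquad
[B,\ln\Sigma]=\int R[B,\Sigma]R\,du,\qquad
\int R\Sigma R\,du=I,
$$

and treat the three terms of Eq. (9) in turn.

The last term contributes $2\gamma G$, where

$$
G=\int\mathrm E\,\|\omega^{1/2}R\hat Y\sigma^{1/2}\|_2^2\,du .
$$

For the middle term, let $r=uR$, so that $R\Sigma=1-r$. Since $\omega$ commutes with $K$,

$$
u\,\mathrm{Tr}[\omega R\{K,\Sigma\}R]
=2\,\mathrm{Tr}[\omega Kr(1-r)]+\sum_{\alpha,\beta}|r_{\alpha\beta}|^2(\omega_\alpha-\omega_\beta)(n_\alpha^2-n_\beta^2).
$$

The sum is nonpositive by the monotonicity of $\omega$, and $\int r(1-r)\,du/u=I$. The middle term therefore contributes at least $-2\gamma\,\mathrm{Tr}[\omega K]$.

The first term contributes $-i\,\mathrm{Tr}(\omega[\hat H,\ln\Sigma])$. By construction $[\omega,\hat H]=[\hat X,F]$. Also $[\hat X,\Sigma]=\mathrm E[\hat Y,\sigma]$, because $m$ is a scalar. Hence

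$$
\mathrm{Tr}(\omega[\hat H,\ln\Sigma])=-\mathrm{Tr}(F[\hat X,\ln\Sigma])=-\int\mathrm E\,\mathrm{Tr}\big(FR[\hat Y,\sigma]R\big)\,du .
$$

By the Cauchy–Schwarz inequality, the modulus of this expression is at most

$$
2\int\mathrm E\Big[\|\omega^{1/2}R\hat Y\sigma^{1/2}\|_2\,\|\sigma^{1/2}RF\omega^{-1/2}\|_2\Big]du
\le2\gamma G+\frac1{2\gamma}\mathrm{Tr}[F\omega^{-1}F].
$$

The last step uses $\int R\,(\mathrm E\sigma)\,R\,du=I$. Adding the three contributions cancels $G$ and gives Eq. (11). ∎

*Proof of the upper bounds in Theorem 3.* Take $\ell=\sqrt\mu$ and $\omega_\alpha\propto(\ell+n_\alpha-1)^{-4}$. The number of pairs at distance $n$ is $\max\{D-n,0\}$. This is nonincreasing in $n$, so including it as a weight can only lower the mean of $n^2$. Therefore

$$
\mathrm{Tr}[\omega K]\le\frac{\sum_{n\ge1}n^2(\ell+n-1)^{-4}}{\sum_{n\ge1}(\ell+n-1)^{-4}}\le\frac{2/\ell}{1/(3\ell^3)}=6\mu .
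$$

For pairs differing in one index, put $\zeta=\delta_{\alpha\beta}/\ell$. By Eq. (10), the ratio $\omega_\alpha/\omega_\beta$ lies between $(1+\zeta)^{-4}$ and $(1+\zeta)^4$. Thus

$$
\frac{(\omega_\alpha-\omega_\beta)^2}{\omega_\beta}
\le\omega_\alpha\left[(1+\zeta)^2-(1+\zeta)^{-2}\right]^2
\le\omega_\alpha(4\zeta+\zeta^2)^2
\le\omega_\alpha(32\zeta^2+2\zeta^4).
$$

The squared norm of a matrix row is at most the squared operator norm. So for each $\alpha$,

$$
\sum_{\beta\ne\alpha}|\hat H_{\alpha\beta}|^2\le2\|H\|^2,\qquad
\sum_{\beta\ne\alpha}\delta_{\alpha\beta}^2|\hat H_{\alpha\beta}|^2\le2\|[H,X]\|^2 .
$$

For a protocol in $\mathcal C(\mu)$ it follows that

$$
\mathrm{Tr}[F\omega^{-1}F]\le\frac{64\|H\|^2}{\ell^2}+\frac{4\|[H,X]\|^2}{\ell^4}\le68\gamma^2\mu .
$$

The right side of Eq. (11) is then at least $-46\gamma\mu$. Since $\Sigma(0)=D^{-2}I$ and $\mathrm{Tr}[\omega\ln\Sigma]\le\ln\mathrm{Tr}\Sigma$, we conclude that

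$$
\mathrm EL(t)\ge2D^{-2}e^{-46\mu\gamma t}.
$$

Together with Theorem 1(a), this proves the upper bound in (a).

For (b), note that $\|[H,X]\|\le D\|H\|$. If $\mu\le D^2$, the protocol lies in $\mathcal C((\mu D)^{2/3})$ and (a) applies. If $\mu>D^2$, the claim follows from $S_p\le2\kappa\le D^2$. ∎

*Proof of the lower bounds in Theorem 3.* It suffices to treat $p=\frac12$. Partition the levels into blocks of consecutive levels. One cycle of the protocol has three steps.

1. Draw a permutation $P$ uniformly among those that preserve the blocks. Write it as a product of two involutions that preserve the blocks, which is possible because each cycle of $P$ is a product of two reflections.
2. Implement each involution by applying $H=\Omega\sum(|i\rangle\langle j|+|j\rangle\langle i|)$, summed over its transpositions, for a time $\pi/(2\Omega)$.
3. Wait for a time $\tau$ with $H=0$.

The cycles are independent and have length $T=\tau+\pi/\Omega$. Let $\delta$ bound the distance between levels in a block. Then $\|H\|\le\Omega$ and $\|[H,X]\|\le\delta\Omega$. Put $\epsilon=\gamma\delta^2/\Omega$.

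Consider one pulse, with involution $f$. Its propagator $M$ is block diagonal on the orbits of $f$. The numbers $p_{ki}=\mathrm E_Q|M_{ki}|^2$ are the transition probabilities of the averaged master equation. On a transposed pair, that equation describes an exact swap interrupted by Poisson phase flips, at rate at most $\gamma\delta^2/2$. Hence $p_{ii}\le\epsilon$ whenever $f(i)\ne i$.

Write $|A|$ for the entrywise modulus of $A$, and consider its column $\{i,j\}$.

- If $i,j$ lie in different orbits, each nonzero entry is a single product $|M_{ki}M_{lj}|$, with mean at most $\sqrt{p_{ki}p_{lj}}$.
- If they form one orbit, the only nonzero entry is the modulus of a $2\times2$ determinant. It is at most the product of the two column norms, so its mean is at most one.

Thus $\mathrm E_Q|A|$ is bounded entrywise by the permutation matrix induced by $f$ on pairs, plus a nonnegative matrix with column sums at most $(1+\sqrt\epsilon)^2-1$. During the wait, $\mathrm E_Q|A|=e^{-\gamma\tau K}$.

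Disjoint time intervals are independent under $Q$, so these entrywise bounds multiply. After averaging over $P$, the column sums for one cycle are at most

$$
\theta=\max_\alpha\mathrm E_P\,e^{-\gamma\tau n_{P\alpha}^2}+(1+\sqrt\epsilon)^4-1 .
\tag{12}
$$

The Hilbert–Schmidt norm is at most the sum of the moduli of the entries. By Eq. (6), the averaged value of $\sqrt{L(kT)}$ is therefore at most $D\theta^k$, and Eq. (5) applies.

For (a) and (b), if $\mu<6400$ it is enough to use no control. Otherwise put

$$
b=\min\{D,\lfloor\sqrt\mu/40\rfloor\}\ge2,
$$

and use blocks with sizes between $b$ and $2b-1$. Take $\delta=2b$, $\Omega=1600\gamma b^2$ and $\tau=16/(\gamma b^2)$. This protocol lies in $\mathcal C(\mu)$ and has $\epsilon=1/400$.

Given the image of one member of a pair, the image of the other is uniform on at least $b-1$ levels. At most $(b-1)/2$ of these are at distance less than $b/4$. Hence

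$$
\theta\le\tfrac12(1+e^{-1})+1.05^4-1<0.9 .
$$

Since $T\le17/(\gamma b^2)$, we get $S_{1/2}\ge b^2/170\ge c\min\{D^2,\mu\}$.

For (c), let $h=(D^2/\mu)^{1/4}\le1$. Use a single block, with $\delta=D$, $\Omega=\gamma\mu$ and $\tau=h/(\gamma D^2)$. This protocol lies in $\mathcal C(\mu)$, and it has $\epsilon=h^4$ and $T=\tau(1+\pi h^3)$.

The pair $P\alpha$ is now uniform, so $\mathrm E_Pn_{P\alpha}^2=\kappa$. Also $\gamma\tau n_{P\alpha}^2\le h$ and $\gamma\tau\kappa\ge h/6$. Equation (12) gives

$$
\theta\le1-\gamma\tau\kappa(1-h/2)+15h^2\le1-\gamma\tau\kappa(1-91h).
$$

If $h<1/91$, Eq. (5) yields $S_{1/2}\ge\kappa(1-91h)/(1+\pi h^3)\ge\kappa(1-95h)$. For larger $h$ the claim is trivial. ∎

In summary, for ideal monitoring of $J_z$ from the maximally mixed state, the best open-loop speed-up is $D(D+1)/6$ for the log-infidelity and for the square root of the impurity. It is strictly larger for the mean impurity. A Hamiltonian of norm of order $\gamma D^2$ is necessary and sufficient for a quadratic purification speed-up.

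Two gaps remain. For $D\ge3$ we have located the optimal $S_1$ only within a factor of two. With a bound on $\|H\|$ alone, our estimates $\mu$ and $(\mu D)^{2/3}$ do not match when $\mu\ll D^2$. It would also be useful to have open-loop limits for inefficient detectors, and for the mean stopping time, for which the log-infidelity is only a proxy.
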